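\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ALS}{\hat A_{\mathrm{LS}}}
\newcommand{\LAB}{\mathcal{L}_{A,B}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the Cram\'er--Rao lower bound\\
for least squares in LTI state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Djehiche and Mazhar proved a non asymptotic lower bound on the error matrix of
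the least squares estimator in a Gaussian linear time-invariant (LTI) system,
for arbitrary dynamics and any non singular noise covariance. Their proof rests
on two generic chaining estimates. We derive the bound from the normal
equations, two applications of the Cauchy--Schwarz inequality, and one Gaussian
moment computed by integration by parts. No concentration inequality is used.
The resulting bound is stronger than the original: its constant is explicit,
and the auxiliary parameter, the logarithm and the square root term disappear.
\end{abstract}

\section{Introduction}

\subsection{Statement of the problem}
Let $A$ and $B$ be real $d\times d$ matrices, with $B$ non singular, and let
$N\geq2$. We observe one trajectory of the system
\begin{equation}\label{model}
 x_0=0,\qquad x_{i+1}=Ax_i+B\varepsilon_i,\qquad 0\leq i\leq N-1,
\end{equation}
driven by independent $\mathcal N(0,I_d)$ vectors $\varepsilon_i$. Thus
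$x_i=\sum_{k<i}A^{i-1-k}B\varepsilon_k$. Write $X$ for the $N\times d$ matrix
with rows $x_0^*,\dots,x_{N-1}^*$. A least squares estimator $\ALS$ is any
measurable solution of the normal equations
\begin{equation}\label{normal}
 \ALS X^*X=\sum_{i=0}^{N-1}x_{i+1}x_i^*.
\end{equation}
The expected estimation error and the mean square risk of an estimator
$\hat A$ are
\[
 \mathcal E(\hat A,A)=\E(\hat A-A)(\hat A-A)^*,\qquad
 \mathcal E_2(\hat A,A)=\E|\hat A-A|_{S_2}^2.
\]
Our aim is to bound $\mathcal E(\ALS,A)$ from below in terms of
\begin{align}
 \Psi&:=\E X^*X=\sum_{k=0}^{N-2}(N-1-k)A^kBB^*A^{*k},\label{Psi}\\
 \LAB&:=\sup_{\zeta\in\mathbb C,\,|\zeta|=1}
 \Big|\Psi^{-1/2}\sum_{k=0}^{N-2}\zeta^kA^kB\Big|_{S_\infty}^2.\label{L}
\end{align}
The matrix $\Psi$ is invertible because $\Psi\geq(N-1)BB^*$.

\subsection{Discussion of the related literature}
We restrict the discussion to work that bears on this bound or on its proof.
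\begin{itemize}
\item Lower bounds in probability were obtained by Simchowitz et
al.~\cite{SMTJR} for scaled orthogonal dynamics, and by Jedra and
Proutiere~\cite{JP19} for a given matrix $A$.

\item The theorem we reprove is the main lower bound of Djehiche and
Mazhar~\cite[Theorem~2.3]{DM}. It states that, for a universal constant $C$ and
$\epsilon\in(0,1)$,
\begin{equation}\label{DM}
 \mathcal E(\ALS,A)\geq\frac{d^2(1-\epsilon)^2}{(1+C\Delta)^2}\,
 \frac{BB^*}{\sum_{i=1}^{N-1}(N-i)|A^{i-1}B|_{S_2}^2},
\end{equation}
where $\Delta=(d\vee t)\LAB+((d\vee t)\LAB)^{1/2}$ and
$t=\log(\LAB/\epsilon)$. In \cite{DM}, a Cram\'er--Rao argument reduces
\eqref{DM} to a lower bound on the mean of a self-normalized quadratic form.
That mean is split according to whether $X^*X$ is dominated by a multiple of
$\Psi$. The two parts call for operator norm estimates on the sample covariance
and on $\sum_i x_i\varepsilon_i^*$, and both estimates are proved by generic
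chaining~\cite{Dirksen,Talagrand}.

\item Jedra and Proutiere~\cite[Lemma~2]{JP20} control the rescaled sample
covariance by lighter means, namely the Hanson--Wright inequality and a net of
the sphere. Zhou and Tu~\cite{ZT} build on this method to prove upper bounds of
order $\tr(BB^*)\tr(\Psi^{-1})$ for stable systems. Using nets in place of
chaining would shorten the proof in \cite{DM}, but it would keep the tail
bounds and the treatment of an exceptional event.

\item When the noise is independent of the design, one can condition on $X$ and
apply Jensen's inequality to $(X^*X)^{-1}$; see Mourtada~\cite{Mourtada} for
sharp results of this kind. This is not possible in \eqref{model}, where the
noise generates the design.
\end{itemize}

\subsection{Main contribution}
Theorem~\ref{main} below gives \eqref{DM} with $(1-\epsilon)^2$ replaced by $1$
and $C\Delta$ replaced by $4d(1\wedge\LAB)$.

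The simplification comes from one observation. It is unnecessary to compare
$X^*X$ with $\Psi$ in all directions. The estimation error solves an equation
$X^*Xe=m$, where $m$ is a martingale sum, and it suffices to test this equation
against the single random vector $\Psi^{-1}m$. What remains is the mean of a
polynomial in Gaussian variables, which can be computed.

The other ingredients are known. Pairing the error with the score is the
Cram\'er--Rao step of \cite{DM}. Writing the rescaled covariates as Toeplitz
transforms of the noise, and bounding these by their symbol, is done in
\cite{JP20,DM}. Moments of products of Gaussian quadratic forms are
classical~\cite{Isserlis,Magnus}, and we derive the case we need by Gaussian
integration by parts~\cite{Stein}.

The whole proof is contained in Section~\ref{sec:CR} and Appendix~A. The other
sections are complements. Section~\ref{sec:specific} makes the bound explicit.
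Section~\ref{sec:minimax} gives a short proof of a minimax bound, which matches
the one in \cite{DM} up to a factor of at most four in the contribution of the
prior.

\subsection*{Frequently used notation}
\begin{itemize}
\item $W^*$ is the transpose of $W$. The Euclidean norm is $|\cdot|_2$, the
Frobenius norm is $|\cdot|_{S_2}$, and the operator norm is
$|\cdot|_{S_\infty}$. We write $\wedge$ for a minimum, $\vee$ for a maximum and
$\delta_{ab}$ for the Kronecker symbol.
\item Symmetric matrices are compared as quadratic forms. In particular,
$\mathcal E(\hat A,A)\geq M$ means that $\E|(\hat A-A)^*w|_2^2\geq w^*Mw$ for
all $w\in\R^d$, where the left side may be infinite.
\end{itemize}

\section{General Cram\'er--Rao lower bound}\label{sec:CR}
For a unit vector $v\in\R^d$, set
\[
 m_v:=\sum_{i=0}^{N-1}\ip{v}{\varepsilon_i}\,x_i.
\]
This vector plays the role of the score, and its covariance plays the role of
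the Fisher information.

\begin{lemma}\label{score}
We have $\E m_v=0$ and $\E m_vm_v^*=\Psi$.
\end{lemma}
\begin{proof}
The variable $\ip{v}{\varepsilon_i}$ is standard normal and independent of
$\varepsilon_0,\dots,\varepsilon_{i-1}$, which determine $x_i$ and all earlier
summands. Hence the summands are centered and uncorrelated, and the $i$th has
covariance $\E x_ix_i^*$.
\end{proof}

\begin{theorem}\label{main}
Let $\ell:=1\wedge\LAB$. For every $A$, every non singular $B$ and every
$N\geq2$,
\begin{equation}\label{LB}
 \mathcal E(\ALS,A)\geq\frac{d^2}{(1+4d\ell)^2}\,
 \frac{BB^*}{\sum_{i=1}^{N-1}(N-i)|A^{i-1}B|_{S_2}^2}.
\end{equation}
In particular, \eqref{DM} holds with $C=4$ for every $\epsilon\in(0,1)$.
\end{theorem}

The proof needs one moment estimate, which is proved in Appendix~A.

\begin{proposition}\label{moment}
For every unit vector $v$, we have $\E|X\Psi^{-1}m_v|_2^2\leq d(1+4d\ell)$.
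\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
We test \eqref{LB} on a vector $w\neq0$, scaled so that $v:=B^*w$ is a unit
vector. Put $m:=m_v$ and $e:=(\ALS-A)^*w$. We may assume that
$\E|e|_2^2<\infty$. By \eqref{model} and \eqref{normal},
$(\ALS-A)X^*X=B\sum_i\varepsilon_ix_i^*$, and therefore
\[
 X^*Xe=m.
\]
Pair this equation first with $e$ and then with $\Psi^{-1}m$.
Lemma~\ref{score} and the Cauchy--Schwarz inequality give
\begin{gather}
 \E|Xe|_2^2=\E\ip{e}{m}\leq\big(\E|e|_2^2\big)^{1/2}(\tr\Psi)^{1/2},
 \label{CS1}\\
 d=\E\ip{m}{\Psi^{-1}m}=\E\ip{Xe}{X\Psi^{-1}m}
 \leq\big(\E|Xe|_2^2\big)^{1/2}\big(\E|X\Psi^{-1}m|_2^2\big)^{1/2}.
 \label{CS2}
\end{gather}
By \eqref{CS2} and Proposition~\ref{moment}, $\E|Xe|_2^2\geq d/(1+4d\ell)$.
Then \eqref{CS1} yields
\[
 \E|e|_2^2\geq\frac{d^2}{(1+4d\ell)^2\tr\Psi}.
\]
This is \eqref{LB}, since $w^*BB^*w=1$ and
$\tr\Psi=\sum_{i=1}^{N-1}(N-i)|A^{i-1}B|_{S_2}^2$. The last assertion follows
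from $d\ell\leq d\LAB\leq\Delta$ and $(1-\epsilon)^2\leq1$.
\end{proof}

\begin{remark}
The proof never inverts $X^*X$, so no lemma on its invertibility is needed.
\end{remark}

\section{Specific bounds for the mean square risk}\label{sec:specific}
For $a\geq0$, let
\[
 \varphi(a):=\sum_{k=0}^{N-2}(N-1-k)a^{2k}.
\]
For fixed $a$, this grows like $N$, $N^2$ or $a^{2N}$ according as $a<1$, $a=1$
or $a>1$. From \eqref{Psi},
\begin{equation}\label{trace}
 \tr\Psi\leq|B|_{S_2}^2\,\varphi(|A|_{S_\infty}).
\end{equation}

\begin{corollary}\label{explicit}
\begin{enumerate}
\item[(a)] For every $A$ and every non singular $B$,
\[
 \mathcal E_2(\ALS,A)\geq\frac{d^2}{(1+4d\ell)^2\,\varphi(|A|_{S_\infty})}
 \geq\frac{1}{25\,\varphi(|A|_{S_\infty})}.
\]
\item[(b)] Suppose that $A$ has spectral radius less than one, and let
$K:=\sum_{k\geq0}|B^{-1}A^kB|_{S_\infty}$. If $\epsilon>0$ and
$N\geq1+4dK^2/\epsilon$, then
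\[
 \mathcal E_2(\ALS,A)\geq\frac{d^2}{(1+\epsilon)^2\,\varphi(|A|_{S_\infty})}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take the trace in \eqref{LB}, then use \eqref{trace} and
$1+4d\ell\leq5d$. For (b), the inequality $\Psi\geq(N-1)BB^*$ gives
$|\Psi^{-1/2}B|_{S_\infty}^2\leq1/(N-1)$. Hence $\LAB\leq K^2/(N-1)$, so that
$4d\ell\leq\epsilon$.
\end{proof}

Part (a) contains the bound of \cite[Proposition~3.1]{DM} for systems with
eigenvalues on the unit circle. It requires neither diagonalizability nor a
large sample size, and it does not involve the condition number of $B$.

\section{Minimax lower bounds: the van Trees inequality}\label{sec:minimax}
Lemma~\ref{score} also gives a bound for arbitrary estimators. We apply the
standard van Trees argument~\cite{GL} to one row at a time. With a product
prior scaled by $B$, the change to singular value coordinates made in \cite{DM}
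is not needed.

\begin{proposition}\label{minimax}
For every real $d\times d$ matrix $A_0$, every $r>0$ and every estimator
$\hat A$,
\[
 \sup_{|A-A_0|_{S_2}\leq r}\mathcal E_2(\hat A,A)\geq
 \frac{d^2}{\varphi(|A_0|_{S_\infty}+r)+2d(d+4)/r^2}.
\]
\end{proposition}
\begin{proof}
Assume that the supremum is finite. Multiplying $B$ on the right by an
orthogonal matrix does not change the law of the data, so we may suppose that
its columns $b_1,\dots,b_d$ are orthogonal. Let $H$ have independent rows
$h_1^*,\dots,h_d^*$ with density $\pi(h)\propto(1-|h|_2^2)_+^2$. In polar
coordinates,
\[
 \E|\nabla\log\pi(h_k)|_2^2
 =\frac{16\int_0^1t^{d+1}\,dt}{\int_0^1(1-t^2)^2t^{d-1}\,dt}=2d(d+4).
\]
Put $\rho:=r/|B|_{S_2}$ and $A:=A_0+\rho BH$. Define $\hat H$, with rows
$\hat h_k^*$, by $\hat A=A_0+\rho B\hat H$. Since the $b_k$ are orthogonal,
$|A-A_0|_{S_2}\leq r$ and
\begin{equation}\label{rows}
 |\hat A-A|_{S_2}^2=\rho^2\sum_{k=1}^d|b_k|_2^2\,|\hat h_k-h_k|_2^2.
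\end{equation}
The joint density of the data and $H$ is
\[
 p\propto\exp\Big(-\frac12\sum_{i=0}^{N-1}
 |B^{-1}(x_{i+1}-A_0x_i)-\rho Hx_i|_2^2\Big)\prod_{k=1}^d\pi(h_k).
\]
Thus $V_k:=\nabla_{h_k}\log p=\rho\,m_{u_k}+\nabla\log\pi(h_k)$, where $u_k$ is
the $k$th coordinate vector. By Lemma~\ref{score}, applied conditionally on
$H$, and by \eqref{trace},
\[
 \E|V_k|_2^2=\rho^2\E\tr\Psi+2d(d+4)
 \leq r^2\varphi(|A_0|_{S_\infty}+r)+2d(d+4).
\]
As a function of $h_k$, the density $p$ is $C^1$ with compact support.
Integration by parts therefore gives $\E\ip{\hat h_k-h_k}{V_k}=d$, whence
$\E|\hat h_k-h_k|_2^2\geq d^2/\E|V_k|_2^2$. To conclude, insert this in
\eqref{rows} and use $\rho^2\sum_k|b_k|_2^2=r^2$.
\end{proof}

Let $\mathcal C_s$ be the class of matrices whose singular values are all at
least $s\geq0$. It contains the ball of radius $\epsilon/2$ around
$(s+\epsilon/2)I_d$. Hence, for every $\epsilon>0$,
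\begin{equation}\label{Cs}
 \inf_{\hat A}\sup_{A\in\mathcal C_s}\mathcal E_2(\hat A,A)\geq
 \frac{d^2}{\varphi(s+\epsilon)+8d(d+4)/\epsilon^2}.
\end{equation}

\begin{remark}
Theorem~4.1 of \cite{DM} states \eqref{Cs} with $2(d+2)^2$ in place of
$8d(d+4)$. We do not obtain that constant for $\mathcal C_s$ when $s>0$. It is
computed in \cite{DM} from a prior on the ball
$\{|A-sI_d|_{S_\infty}\leq\epsilon\}$, which lies in $\mathcal C_s$ only if
$s=0$. For the risk over that ball, and hence over $\mathcal C_0$,
Proposition~\ref{minimax} with $A_0=sI_d$ and $r=\epsilon$ does give the stated
bound, because $d(d+4)<(d+2)^2$.
\end{remark}

\section*{Appendix A: Proof of the moment inequality}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition~\ref{moment}]
Stack $\varepsilon_0,\dots,\varepsilon_{N-1}$ into a standard Gaussian vector
$g\in\R^{Nd}$. Let $z_1,\dots,z_d$ be the columns of $X\Psi^{-1/2}$, and let
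$q_1,\dots,q_d$ be the coordinates of $\Psi^{-1/2}m_v$. Then
\begin{equation}\label{expand}
 \E|X\Psi^{-1}m_v|_2^2=\sum_{a,b=1}^d\E\big[\ip{z_a}{z_b}\,q_aq_b\big].
\end{equation}
Here $z_a=T_ag$ for a deterministic matrix $T_a$, and $q_a=g^*Q_ag$ for a
deterministic symmetric matrix $Q_a$. By \eqref{Psi} and Lemma~\ref{score},
\[
 \tr(T_a^*T_b)=\E\ip{z_a}{z_b}=\delta_{ab},\qquad
 \E q_a=0,\qquad \E q_aq_b=\delta_{ab}.
\]
The variance of $g^*Q_ag$ is $2|Q_a|_{S_2}^2$ and its gradient is $2Q_ag$, so
\begin{equation}\label{grad}
 \E|\nabla q_a|_2^2=4|Q_a|_{S_2}^2=2.
\end{equation}

We first check that
\begin{equation}\label{op}
 |T_a|_{S_\infty}^2\leq\ell.
\end{equation}
On the one hand, $|T_a|_{S_\infty}\leq|T_a|_{S_2}=1$. On the other hand, let
$\xi=(\xi_0,\dots,\xi_{N-1})\in\R^{Nd}$. The entry of $T_a\xi$ at time $0$
vanishes. Its entry at time $i\geq1$ is the $a$th coordinate of
$\Psi^{-1/2}\sum_{k<i}A^{i-1-k}B\xi_k$, which is the coefficient of
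$\zeta^{i-1}$ in
\[
 \Big(\Psi^{-1/2}\sum_{k=0}^{N-2}\zeta^kA^kB\Big)
 \Big(\sum_{k=0}^{N-1}\zeta^k\xi_k\Big).
\]
Parseval's identity on the unit circle and \eqref{L} give
$|T_a\xi|_2^2\leq\LAB|\xi|_2^2$. This proves \eqref{op}.

We now compute the terms of \eqref{expand}. For a polynomial $f$ of $g$, two
applications of the formula $\E[g_jf]=\E\partial_jf$ give
\[
 \E[g_jg_kf]=\delta_{jk}\E f+\E\partial_j\partial_kf.
\]
Take $f=q_aq_b$. Both factors are centered and have constant second
derivatives, so
\[
 \E[g_jg_k\,q_aq_b]=\delta_{jk}\delta_{ab}
 +\E\big[\partial_jq_a\,\partial_kq_b+\partial_jq_b\,\partial_kq_a\big].
\]
Multiply by $(T_a^*T_b)_{jk}$ and sum over $j$ and $k$. Using \eqref{op}, and
then the Cauchy--Schwarz inequality with \eqref{grad}, we obtain
\begin{align*}
 \E\big[\ip{z_a}{z_b}\,q_aq_b\big]
 &=\delta_{ab}+\E\ip{T_a\nabla q_a}{T_b\nabla q_b}
   +\E\ip{T_a\nabla q_b}{T_b\nabla q_a}\\
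 &\leq\delta_{ab}+2\ell\,\E\big[|\nabla q_a|_2\,|\nabla q_b|_2\big]
 \leq\delta_{ab}+4\ell.
\end{align*}
Summing over $a$ and $b$ bounds \eqref{expand} by $d+4d^2\ell$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Dirksen}
Dirksen, S., 2015. Tail bounds via generic chaining.
Electron. J. Probab. 20, 1--29.

\bibitem{DM}
Djehiche, B., Mazhar, O., 2021. Non asymptotic estimation lower bounds for LTI
state space models with Cram\'er-Rao and van Trees. arXiv:2109.08582.

\bibitem{GL}
Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a
Bayesian Cram\'er-Rao bound. Bernoulli 1, 59--79.

\bibitem{Isserlis}
Isserlis, L., 1918. On a formula for the product-moment coefficient of any
order of a normal frequency distribution in any number of variables.
Biometrika 12, 134--139.

\bibitem{JP19}
Jedra, Y., Proutiere, A., 2019. Sample complexity lower bounds for linear
system identification. In: 58th IEEE Conference on Decision and Control,
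2676--2681.

\bibitem{JP20}
Jedra, Y., Proutiere, A., 2020. Finite-time identification of stable linear
systems: optimality of the least-squares estimator. arXiv:2003.07937.

\bibitem{Magnus}
Magnus, J.R., 1978. The moments of products of quadratic forms in normal
variables. Statistica Neerlandica 32, 201--210.

\bibitem{Mourtada}
Mourtada, J., 2019. Exact minimax risk for linear least squares, and the lower
tail of sample covariance matrices. arXiv:1912.10754.

\bibitem{SMTJR}
Simchowitz, M., Mania, H., Tu, S., Jordan, M., Recht, B., 2018. Learning
without mixing: towards a sharp analysis of linear system identification.
In: Proceedings of the 31st Conference on Learning Theory, 439--473.

\bibitem{Stein}
Stein, C.M., 1981. Estimation of the mean of a multivariate normal
distribution. Ann. Statist. 9, 1135--1151.

\bibitem{Talagrand}
Talagrand, M., 2014. Upper and Lower Bounds for Stochastic Processes.
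Springer, Berlin.

\bibitem{ZT}
Zhou, Y., Tu, S., 2026. CLT-optimal parameter error bounds for linear system
identification. arXiv:2604.21270.

\end{thebibliography}
\end{document}
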